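# How Deep Must a Finite-Precision Transformer Be to Express a Graph Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single attention map can equal a graph filter only if the filter is of low-pass type. This says little about a whole transformer, with many heads, many layers and nonlinear blocks. We determine the spectral expressive power of the whole model when each attention sum carries a relative error of order $2^{-p}$, either worst-case or Gaussian.

Consider a frequency response that is Lipschitz in $t=\ln\frac{\lambda}{2-\lambda}$ and constant near the two ends of the spectrum, and let $\Omega$ be its approximate Fourier bandwidth in $t$. The least depth that expresses it on all weighted graphs is
$$\frac{\pi}{2\ln 2}\cdot\frac{\Omega}{p},$$
up to one layer, additive logarithmic corrections to $p$, and a small change in the accuracy. The lower bound allows arbitrary weights, feed-forward blocks, input-dependent scores and position encodings. It is proved on exponentially large hypercubes. The upper bound uses twelve softmax heads per layer with graph-dependent scores. In particular, high-pass filters cost the same as low-pass filters, and a transition of given width is most expensive in the middle of the spectrum.

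## 1 Introduction

Spectral analysis describes a graph model by the frequency responses it can produce. For linear message passing the description is classical: $k$ rounds produce the polynomials of degree $k$ in the Laplacian. Transformers replace local messages by global attention. Bastos et al. (2022) asked what this does to the available responses. They showed that one attention map equals a spectral filter only if the response is $1$ at frequency zero and at most $1$ elsewhere, and they proposed FeTA, which adds a polynomial filtering module. They left open whether self-attention can be altered so as to express arbitrary filters.

**Motivation:** The single-map obstruction disappears in a full transformer. A residual connection already turns a low-pass map into a high-pass one. With exact arithmetic and graph-dependent scores, a large multiple of the difference of two attention maps approximates any continuous response. That construction, however, depends on cancellation between very large numbers. The real question is therefore quantitative: *how many layers does a given response cost, when each layer has limited precision?*

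**Contributions:** We answer this question, including the leading constant, for worst-case graphs. We work in a model where every attention sum has relative error of order $2^{-p}$ and all node-wise computation is unrestricted.

- We find the exact worst-case distance from any continuous response to a single attention map (Theorem 4.1).
- For Lipschitz responses, we prove that depth times precision is at least $\frac{\pi}{2\ln 2}$ times the bandwidth on a logarithmic frequency axis, up to logarithmic corrections to the precision (Theorem 4.2). No complexity conjecture is used, and the width enters only through its logarithm.
- For such responses that are also constant near the ends of the spectrum, we construct a softmax transformer that attains the same constant once $p$ exceeds a logarithmic threshold (Theorem 5.1).
- In exact arithmetic, the same bandwidth determines the Lipschitz constant that any model must have (Theorem 4.3).

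Section 2 reviews related work and Section 3 defines the problem. Section 4 states the limitations, Section 5 gives the matching architecture, and Section 6 applies both to specific filters. Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

**Transformers as Filters:** The closest work is Bastos et al. (2022). Wang et al. (2022) show that repeated attention suppresses high frequencies, and Dovonon et al. (2024) show that residual connections and weights can reverse this. Bo et al. (2023) and Choi et al. (2024) design attention variants with richer responses. Cheng et al. (2024) construct linear transformers for heat kernels and Laplacian inverses. Bechler-Speicher et al. (2026) prove conditional depth lower bounds, and a lower bound on weight norms, for particular graph tokenizations. Bianchi (2026) studies the conditioning of fitted filters at reduced precision. We know of no earlier matching bounds on the depth of a nonlinear transformer for a general filter.

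**Precision and Sensitivity:** Transformers have limited sensitivity (Hahn, 2020), and limited precision places them in small circuit classes (Merrill and Sabharwal, 2023; Li et al., 2024; see also Chakrabarti et al., 2026). We need a quantitative form of this principle. We obtain it from the probabilistic polynomials of Razborov (1987) and Alman and Williams (2015), and from a Fourier bound of Chattopadhyay et al. (2019). Testing shallow circuits on correlated Gaussians is an idea we take from Raz and Tal (2019). Our averaging over the hypercube is a form of symmetrization (Minsky and Papert, 1969), related to the approximate spectral norm studied by Ada et al. (2017).

**Filters on Graphs:** Polynomial filters are used by Defferrard et al. (2016) and in FeTA. Smoothness in logarithmic frequency appears in the stability theory of Gama et al. (2020). Peng and Spielman (2014) reach low frequencies quickly through long-range walk operators. Expanding a multiplier in imaginary powers of the Laplacian is a standard device in harmonic analysis (Cowling, 1983). Our construction supplies graph kernels as attention scores, as do Mialon et al. (2021).

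## 3 Preliminaries and Problem Definition

Throughout, $\log$ is to base 2, $C$ denotes absolute constants, and
$$\kappa=\frac{\pi}{2\ln2}\approx2.266.$$

**Graph Fourier Transform:** A graph has $n$ nodes, a symmetric nonnegative weight matrix $A$, and an invertible degree matrix $D$. Put $P=D^{-1}A$ and $\Delta=I-P$. Signals have norm $\|x\|^2=\sum_uD_{uu}|x_u|^2/\operatorname{tr}D$. In this norm $\Delta$ is self-adjoint with spectrum in $[0,2]$. The node-wise scaling $D^{1/2}$ turns it into the normalized Laplacian. A response $f:[0,2]\to\mathbb R$ defines the filter $f(\Delta)$.

**Bandwidth of a Response:** The *profile* of $f$ is the function $F$ on $\mathbb R$ given by
$$F(t)=f(\lambda),\qquad t=\ln\frac{\lambda}{2-\lambda}.$$
Let $\mathcal B_\Omega$ be the set of bounded continuous real functions whose distributional Fourier transform is supported in $[-\Omega,\Omega]$. For example, $\cos\Omega t\in\mathcal B_\Omega$. Define
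$$\Omega_\varepsilon(f)=\inf\{\Omega\ge0:\ \sup_t|F(t)-G(t)|\le\varepsilon\text{ for some }G\in\mathcal B_\Omega\}.$$

For $\Lambda,T\ge2$, call a continuous $f$ *$(\Lambda,T)$-regular* if $|f|\le1$, the profile is $\Lambda$-Lipschitz, and the profile is constant on each of $(-\infty,-T]$ and $[T,\infty)$. Every continuous response bounded by $1$ is a uniform limit of regular ones.

**Attention Networks:** A network of depth $L\ge1$ and width $d$ starts from the states $h_u^0=x_u$. In layer $l$, each node $u$ forms $d$ sums and receives them with a relative error:
$$Z_u^{l,j}=\sum_v w_{uv}^{l,j}(h_u^{l-1},h_v^{l-1}),\qquad \widetilde Z_u^{l,j}=Z_u^{l,j}\exp(2^{-p}\xi_u^{l,j}),\qquad 1\le j\le d.\tag{1}$$
The state $h_u^l$ is $h_u^{l-1}$ with the $d$ numbers $\widetilde Z_u^{l,j}$ appended. The output is $y_u=\phi_u(h_u^L)$. The maps $w\ge0$ and $\phi$ are arbitrary real Borel functions, which may depend on the whole graph and on $f$. The number $p\ge1$ is the *precision*.

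**Problem Definition:** We consider two rounding models. A network *expresses $f$ with error $\varepsilon$* if, for every signal $x$:

- *Worst-case rounding:* $\|y-f(\Delta)x\|\le\varepsilon\|x\|$ whenever all $|\xi_u^{l,j}|\le1$.
- *Random rounding:* $\mathbb E\|y-f(\Delta)x\|^2\le\varepsilon^2\|x\|^2$ when the $\xi_u^{l,j}$ are independent standard Gaussians.

Let $L^*=L^*_\varepsilon(f;p,d)$ be the least depth at which, on every graph, some network of width $d$ expresses $f$ with error $\varepsilon$. All our bounds on $L^*$ hold in both rounding models.

## 4 Theoretical Foundations

We first place transformers inside the model (1).

**Lemma 4.1.** *A transformer layer with $H$ softmax heads of value dimension $k$ is a layer of width $H(2k+1)$, whatever its scores, position encodings and node-wise blocks.*

Indeed, a head with scores $s_{uv}$ and scalar values $V_v=V_v^+-V_v^-$ returns
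$$\frac{Z_+-Z_-}{Z_0},\qquad Z_\pm=\sum_ve^{s_{uv}}V_v^\pm,\qquad Z_0=\sum_ve^{s_{uv}}.\tag{2}$$
Residual connections, layer normalization and feed-forward blocks are functions of the node's state. The same splitting covers linear, sigmoid and signed attention, global averaging, and each hop of a polynomial filter.

For a single map, the necessary condition of Bastos et al. can be sharpened to an exact formula. Let $\mathcal P$ be the set of responses $\sum_{k\ge0}a_k(1-\lambda)^k$ with $a_k\ge0$ and $\sum a_k=1$.

**Theorem 4.1.** *For every continuous $f$,*
$$\sup_{\text{graphs}}\ \min_{B\text{ row-stochastic}}\|B-f(\Delta)\|_{\rm op}=\inf_{g\in\mathcal P}\ \max_{[0,2]}|f-g|.$$

So in the worst case, one map can do no better than a mixture of random walks. The zero-error case is closely related to the known description of functions that preserve nonnegative matrices of every order (see Bharali and Holtz, 2008).

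How much is gained by stacking layers, and by letting the maps depend on the signal? Our main lower bound answers this.

**Theorem 4.2.** *Let $f$ be $(\Lambda,T)$-regular and $0<2\eta\le\varepsilon\le1$. For all $p,d\ge1$,*
$$L^*\ \ge\ \frac{\kappa\,\Omega_{\varepsilon+\eta}(f)}{p+C\log(dp\Lambda/\eta)}.$$
*The bound holds already for weighted hypercubes of dimension $O((\Lambda/\eta)^4)$.*

The proof has three steps.

1. A layer amplifies a weak, spread-out correlation by at most about $2^p$.
2. On a hypercube, this lets us replace the whole network by one signed convolution whose absolute row sum is about $2^{Lp}$.
3. The averaged response of that convolution is analytic and bounded by about $2^{Lp}$ in the strip $|\operatorname{Im}t|<\pi/2$.

The width of this strip is the source of the constant $\kappa$. Only the first step involves rounding, and the same bandwidth appears in exact arithmetic.

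**Theorem 4.3.** *Let $f,\varepsilon,\eta$ be as in Theorem 4.2. Let $S^*$ be the infimum of those $S\ge1$ for which every graph admits a map $\Phi:\mathbb R^n\to\mathbb R^n$ that is $S$-Lipschitz in the maximum norm and satisfies $\|\Phi(x)-f(\Delta)x\|\le\varepsilon\|x\|$ for all $x$. Then*
$$\kappa\,\Omega_{\varepsilon+\eta}(f)-C\log(1/\eta)\ \le\ \log S^*\ \le\ \kappa\,\Omega_{\varepsilon-\eta}(f)+C\log(\Lambda T/\eta).$$

Thus $L$ exact layers, each $2^p$-Lipschitz in the maximum norm, also need $Lp\ge\kappa\Omega_{\varepsilon+\eta}(f)-C\log(1/\eta)$.

## 5 A Cascade of Complex Laplacian Powers

### 5.1 Architecture Motivation

Theorem 4.2 allows each layer to contribute bandwidth about $p/\kappa$. To use this allowance fully, we need a filter that shifts the bandwidth by that amount and does not amplify earlier errors. The profile $e^{ist}$ does both, since it is a frequency shift and has modulus one. We damp it slightly at the ends of the spectrum so that attention can implement it.

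### 5.2 Preliminaries for Architecture Design

Write $\zeta=1-\lambda$. We regard a response as a function of $\lambda$, $\zeta$ or $t$ as convenient. For $g(\zeta)=\sum a_k\zeta^k$, put $\|g\|_W=\sum|a_k|$.

If this norm is finite and the $a_k$ are real, separating them by sign gives
$$g(P)=c_+A_+-c_-A_-,\qquad c_\pm\ge0,\quad c_++c_-=\|g\|_W.\tag{3}$$
Here $A_\pm$ are convex combinations of powers of $P$. They are the softmax maps with scores $\ln A_\pm(u,v)$, where a zero entry is a mask.

For $0<\alpha\le1$ and real $s$, define
$$u_{\alpha,s}(\zeta)=(1-\zeta)^{\alpha+is}(1+\zeta)^{\alpha-is}.$$
Its profile is $\psi(t)^\alpha e^{ist}$, where $\psi(t)=\lambda(2-\lambda)=\operatorname{sech}^2(t/2)$.

**Property 5.1.** *We have $|u_{\alpha,s}|\le1$ on $[-1,1]$, and $\|u_{\alpha,s}\|_W\le8(1+|s|/\alpha)e^{\pi|s|/2}$.*

### 5.3 The Architecture

Let $f$ be $(\Lambda,T)$-regular. Put
$$\eta_0=\eta/5,\qquad R=\frac{T+\ln(1/\eta_0)}{\eta_0},\qquad\Omega=\Omega_{\varepsilon-\eta}(f)+2.$$

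**1. Windowing.** Choose $G\in\mathcal B_{\Omega-1}$ within $\varepsilon-\eta$ of $F$, so that $|G|\le2$. Let $\Psi(t)=\big(\frac{\sin(t/R)}{t/R}\big)^2$. This window lies in $\mathcal B_{2/R}$ and has integral $\pi R$. Fourier inversion therefore gives
$$\Psi(t)G(t)=\operatorname{Re}\int_0^\Omega c(s)e^{ist}\,ds,\qquad|c(s)|\le2R.$$
Let $\omega=\psi^{1/R}\Psi$. Let $\ell$ be the affine function of $\lambda$ that agrees with $f$ at $0$ and $2$.

**2. Splitting the Band.** With $h=\Omega/L$ and $\alpha=1/(RL)$, set $U=u_{\alpha,h}$ and
$$g_j=\int_0^hc(jh+s)\,u_{(L-j)\alpha,s}\,ds+\mathbf 1[j=0]\,(1-\omega)\ell,\qquad0\le j<L.$$

**3. Filtering.** Starting from $y^0=0$, layer $l$ computes
$$y^l=U(P)y^{l-1}+g_{L-l}(P)x.\tag{4}$$
The output is $\operatorname{Re}y^L$. In real and imaginary parts, (4) consists of six real filtering operations. By (3) and (2), these take twelve scalar heads, or $36$ sums.

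**Theorem 5.1.** *Let $f$ be $(\Lambda,T)$-regular and $0<2\eta\le\varepsilon\le1$. If $d\ge36$ and $p>C\log(\Lambda T/\eta)$, then the cascade gives*
$$L^*\ \le\ 1+\frac{\kappa\,\Omega_{\varepsilon-\eta}(f)}{p-C\log(\Lambda T/\eta)}.$$

Theorems 4.2 and 5.1 together give $L^*\sim\kappa\Omega_\varepsilon/p$ whenever $p$ dominates the logarithmic terms, $\Omega_{\varepsilon-\eta}\sim\Omega_{\varepsilon+\eta}$, and $\Omega_\varepsilon/p\to\infty$.

**Limitations.** Theorem 4.2 charges one error per sum. It does not cover a model that accumulates exactly and then exploits a deterministic rounding boundary. Nor does it cover independent errors on individual terms, which average out.

The hard graphs are exponentially large, and this is unavoidable already for $L=1$. On $n$ nodes, the entrywise absolute value of $f(\Delta)$ has Hilbert–Schmidt norm at most $\sqrt n$. Hence one layer with $p\ge\frac12\log n+\log(4/\varepsilon)$ suffices there.

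The cascade uses dense, precomputed scores. We make no claim about learning them.

## 6 Consequences for Specific Filters

We address three questions. **RQ1:** Is the constant $\kappa$ attained by concrete filters? **RQ2:** In what sense are transformers low-pass? **RQ3:** Can a different attention mechanism or position encoding do better?

Fix $\varepsilon\in(0,1/2)$ and $d\ge36$. Implied constants in this section may depend on them.

**Corollary 6.1.** *Let $F(t)=(1-|t|)_+\cos Qt$. If $Q\to\infty$, $p/\log Q\to\infty$ and $p/Q\to0$, then $L^*=(1+o(1))\,\kappa Q/p$.*

This answers RQ1.

**Corollary 6.2.** *Let $Q\ge2$. Let $F$ equal $1$ for $t\le t_0$ and $0$ for $t\ge t_0+1/Q$, and be linear in between. Let $\lambda_0$ be the frequency corresponding to $t_0$. If $p$ is at least a sufficiently large multiple of $\log(Q(2+|t_0|))$, then*
$$L^*=\Theta(1+Q/p).$$
*The least degree of a polynomial within $\varepsilon$ of $f$ on $[0,2]$ is $\Theta\big(Q/\sqrt{\lambda_0(2-\lambda_0)}\big)$.*

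This answers RQ2. A cutoff one octave wide at a tiny frequency $\lambda_0$ takes $O(1)$ attention layers with $O(\log\log(1/\lambda_0))$ bits. A polynomial filter needs order $\lambda_0^{-1/2}$ hops for it. At $\lambda_0=1$, global attention saves only a factor $O(p)$ over a polynomial filter. The bandwidth is unchanged when $f$ is replaced by $1-f$ or by $f(2-\lambda)$. So the cost depends on the position and width of a transition, and not on which side of it is passed.

For RQ3, the lower bound allows every mechanism of the form (1) and every position encoding. Ordinary softmax with relative position scores attains it. In the regime where the bounds match, no such alteration improves even the leading constant.

## 7 Future Directions and Conclusion

On worst-case graphs, depth times precision plays the role for transformers that the degree plays for polynomial filters. The degree is a bandwidth in $\arccos(1-\lambda)$, and $Lp/\kappa$ is a bandwidth in $\ln\frac\lambda{2-\lambda}$.

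**What's Next?**

1. What is the exact coefficient of $\log d$ in the tradeoff?
2. What is the optimal depth when $p$ is constant?
3. What replaces $\kappa$ on graphs of bounded degree?

## A Appendix

### A.1 Results Used

**(T1)** The class $\mathcal B_\Omega$ is closed under uniformly bounded pointwise limits, and $\mathcal B_a\cdot\mathcal B_b\subseteq\mathcal B_{a+b}$. Its members satisfy Bernstein's inequality $\sup|G'|\le\Omega\sup|G|$. By Jackson's theorem, a bounded $\Lambda$-Lipschitz function is within $C\Lambda/\Omega$ of $\mathcal B_\Omega$. The same two inequalities hold for trigonometric polynomials (Akhiezer, 1956). In particular, $\Omega_\varepsilon(f)\le C\Lambda/\varepsilon$ for regular $f$.

**(T2)** Suppose $H$ is analytic with $|H|\le S$ on $|\operatorname{Im}t|<\pi/2$, and real on $\mathbb R$. Then for each $\Omega>0$, some $G\in\mathcal B_\Omega$ satisfies $|H-G|\le3Se^{-\pi\Omega/2}$ on $\mathbb R$ (Akhiezer, 1956, Chapter V).

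**(T3)** Hardy's inequality: if $g=\sum a_k\zeta^k$ and $g'$ lies in the Hardy space $H^1$ of the disc, then $\sum_{k\ge1}|a_k|\le\pi\|g'\|_{H^1}$. The norm is the mean of $|g'|$ over the circle (Duren, 1970).

**(T4)** For an integer $K\ge1$, a *probabilistic polynomial* for a Boolean function is a random polynomial over $\mathbb F_2$ that is correct on each fixed input with probability at least $1-2^{-K}$. AND and OR have such polynomials of degree $K$ (Razborov, 1987). Every symmetric function of $m$ bits has one of degree $O(\sqrt{mK})$ (Alman and Williams, 2015, Theorem 1.2).

**(T5)** For $K\ge2$, independent uniform signs satisfy $\|\sum t_js_j\|_K\le\sqrt K\,\|t\|_2$. Under the Gaussian measure, the monic Hermite polynomials satisfy $\|\mathrm{He}_j\|_K\le K^{j/2}\sqrt{j!}$. Both follow from hypercontractivity (O'Donnell, 2014).

### A.2 Weighted Hypercubes and the Proof of Theorem 4.1

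For $0<\rho\le1$, let $\mathcal Q_{N,\rho}$ be the hypercube on $\mathbb F_2^{N+1}$ with the following weights. Edges in direction $0$ have weight $1-\rho$, and edges in directions $1,\dots,N$ have weight $\rho/N$. The characters $\chi_z(u)=(-1)^{z\cdot u}$ form an orthonormal eigenbasis of $\Delta$, with eigenvalues
$$\lambda_z=2(1-\rho)z_0+\frac{2\rho}N(z_1+\dots+z_N).$$

For a function $b$ on the nodes, put $\hat b(z)=\sum_vb_v\chi_z(v)$. Given a matrix $B$, the choice $b_v=\frac1n\sum_uB_{u,u+v}$ satisfies
$$\hat b(z)=\langle B\chi_z,\chi_z\rangle,\qquad\sum_v|b_v|\le\max_u\sum_v|B_{uv}|.\tag{5}$$
If $z_0=0$ and $z_1,\dots,z_N$ are independent Bernoulli$(q)$ variables, then
$$\mathbb E\,\hat b(z)=\sum_vb_v(1-2q)^{v_1+\dots+v_N}.\tag{6}$$

*Proof of Theorem 4.1.* For $g\in\mathcal P$ the matrix $g(\Delta)$ is stochastic. This proves "$\le$".

Conversely, let $\varepsilon$ be the left side. Choose a stochastic $B$ on $\mathcal Q_{N,1}$ within $\varepsilon$ of $f(\Delta)$. Then $b$ is a probability vector, and $|\hat b(z)-f(\lambda_z)|\le\varepsilon$ by (5). Average this inequality with $q=\lambda/2$. By (6), a member of $\mathcal P$ is within $\varepsilon$ of the $N$th Bernstein polynomial of $f$. These polynomials converge uniformly to $f$. ∎

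### A.3 Amplification by a Network

We first simulate a randomly rounded sum by counting. The simulation combines the Gumbel representation of a partition function (Hazan and Jaakkola, 2012) with a construction in the spirit of Bernoulli factories (Keane and O'Brien, 1994).

Let $w_v\ge0$ have sum $Z>0$. A *race* is the number $\max_v(\ln w_v+\gamma_v)$, where the $\gamma_v$ are fresh independent standard Gumbel variables, centered to have mean zero. A race has the law of $\ln Z+\gamma$, and $\Pr(|\gamma|>s)\le2e^{-s}$.

**Lemma A.1.** *Let $\sigma=2^{-p}$, let $K\ge2$ be an integer, and let $m=\lceil2^{12}K^4/\sigma^2\rceil$. Run a race, with result $r$. Then generate $K+1$ blocks of $m$ bits. Each bit indicates whether a fresh race exceeds $r$ plus a fresh uniform variable on $[-2K,2K]$. Let $c_0,\dots,c_K$ be the block sums.*

*There is a randomized function of $(r,c_0,\dots,c_K)$, not depending on $w$, whose law is within total variation distance $8e^{-K}/\sigma$ of $\mathcal N(\ln Z,\sigma^2)$.*

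*Proof.* Write $a=\ln Z$. Condition on $r$ and assume $|r-a|\le K$. This fails with probability at most $2e^{-K}$.

The variables $a_i=r+4K(c_i/m-\frac12)$ are independent. Their common mean $a'$ is $r$ plus the mean of $a-r+\gamma$ clipped to $[-2K,2K]$. Hence
$$|a'-a|\le\mathbb E(|\gamma|-K)_+\le2e^{-K}.$$
By symmetrization and (T5),
$$\|a_i-a'\|_K\le4K\sqrt{K/m}\le\frac{\sigma}{16\sqrt K}.$$

Condition also on $a_0$, and put $\theta=(a'-a_0)/\sigma$. By Markov's inequality, $|\theta|\le3/(16\sqrt K)$ except with probability $3^{-K}$. Assume this bound. The variables $\theta_i=(a_i-a_0)/\sigma$, $1\le i\le K$, are then independent with mean $\theta$, and $\|\theta_i\|_K\le1/(4\sqrt K)$.

All integrals below are against the standard Gaussian measure. Define
$$J(y)=\sum_{j=0}^K\theta_1\cdots\theta_j\,\frac{\mathrm{He}_j(y)}{j!},\qquad\text{so that }\int J=1.$$
Draw $Y$ with density $J_+/\int J_+$ relative to this measure, and return $a_0+\sigma Y$.

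By (T5), the $L^K$ norm of $J-1$, taken jointly in $y$ and the $\theta_i$, is at most $\sum_{j\ge1}4^{-j}=1/3$. Since $J_-\le|J-1|^K$, we get $\mathbb E\int J_-\le3^{-K}$. Also
$$\int\Big|\frac{J_+}{\int J_+}-J\Big|\le2\int J_-.$$
So the density of $Y$ is within $2\cdot3^{-K}$ of $\mathbb EJ$ in $L^1$.

The function $\mathbb EJ=\sum_{j\le K}\theta^j\mathrm{He}_j/j!$ is the truncated Hermite series of $e^{\theta y-\theta^2/2}$, which is the density of $\mathcal N(\theta,1)$. The remainder has $L^2$ norm at most $|\theta|^K\le3^{-K}$. Finally, $\mathcal N(a',\sigma^2)$ and $\mathcal N(a,\sigma^2)$ are within $|a'-a|/\sigma$ in total variation. Adding the errors proves the lemma. ∎

Identify $\{\pm1\}^n$ with $\mathbb F_2^n$. For a map $h$ from this cube to any set, let $\deg h$ be the largest $\mathbb F_2$-degree of the indicator of a level set of $h$. Multiplying and adding indicators gives
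$$\deg\phi(h_1,\dots,h_k)\le\sum_i\deg h_i,\qquad\deg(\iota,h_\iota)\le\deg\iota+\max_v\deg h_v,\tag{7}$$
for any function $\phi$ and any index-valued map $\iota$.

The next lemma is due to Chattopadhyay et al. (2019), up to the constant. Its proof uses the dimension argument of Smolensky (1993).

**Lemma A.2.** *If $\phi:\{\pm1\}^n\to\{\pm1\}$ has degree $k$, then $\sum_v|\mathbb E[\phi(s)s_v]|\le2k$ for uniform $s$.*

*Proof.* Negate variables so that all these expectations are nonnegative. Add dummy variables up to an odd total $M$.

The majority function is constant on two Hamming balls of radius $(M-1)/2$. On each ball, every function agrees with a polynomial of degree at most $(M-1)/2$. On the set where $\phi=\mathrm{Maj}$, we can use $\phi$ to select the ball, so every function there agrees with a polynomial of degree at most $(M-1)/2+k$. This set therefore has at most $2^{M-1}+k\binom M{(M-1)/2}$ points. Hence
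$$\mathbb E[\phi\,\mathrm{Maj}]\le(2k+o(1))\sqrt{2/(\pi M)}.$$
On the other hand, $\mathbb E[\mathrm{Maj}\mid s_1,\dots,s_n]=\big(\sum_{v\le n}s_v+o(1)\big)\sqrt{2/(\pi M)}$. Let $M\to\infty$. ∎

**Lemma A.3.** *Consider a network of depth $L$ and width $d$ on $n\ge2$ nodes, with random rounding and outputs in $[-1,1]$. Suppose each $x_v$ is a function of $s_v$, where $s$ is uniform on $\{\pm1\}^n$. Then for every $u$,*
$$\sum_v|\mathbb E[y_us_v]|\le\Big(Cd\,2^p\big(p+\log(nLd)\big)^8\Big)^L.$$

*Proof.* Let $K=\lceil C_1(p+\log(nLd))\rceil$ for a large constant $C_1$. Replace each rounded sum by the exponential of the output of Lemma A.1. If $Z=0$, then $r=-\infty$ and we return $0$.

We compute the data of that lemma as follows.

- Node $v$ wins the first race if it beats every other node, with ties broken by index. This is an AND of comparisons, each a function of three states.
- Each binary digit of the winner's index $\iota$ is a sum modulo 2 of these indicators.
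- The value $r$ is a function of $(h_u,\iota,h_\iota)$.
- Each of the $(K+1)m$ bits is an OR over $v$ of functions of $(r,h_u,h_v)$.
- Each block sum has $O(K)$ binary digits, and each digit is a symmetric function of $m$ bits.

Now replace every AND, OR and symmetric function by an independent probabilistic polynomial from (T4). Decode invalid digit strings arbitrarily.

There are $O(n+4^pK^5)$ polynomials per sum and $nLd$ sums. If each polynomial is correct on the arguments it would receive in an error-free run, then by induction the whole run is error-free. Combine a union bound over the polynomials with Lemma A.1. For large $C_1$ and every fixed $s$, the law of the output changes by at most $1/n$ in total variation.

Next fix all randomness other than $s$. Suppose the states entering a layer have degree at most $\beta$. Then (7) gives the following bounds.

| Quantity | Degree at most |
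|---|---|
| One digit of $\iota$ | $3K\beta$ |
| $\iota$ | $3K^2\beta$ |
| $r$ | $5K^2\beta$ |
| One bit | $7K^3\beta$ |
| One digit of a block sum | $C\sqrt{mK}\,K^3\beta$ |

There are $O(K^2)$ digits of block sums, and $\sqrt m=O(2^pK^2)$. So the simulated sum has degree $O(2^pK^8\beta)$. The initial states have degree at most $1$, and the final states therefore have degree at most $\beta_L=(Cd2^pK^8)^L$.

Finally, replace $y_u$ by a random sign with mean $y_u$. Apply Lemma A.2 for each value of the randomness, and average. Returning to the original network changes each of the $n$ expectations by at most $2/n$. The sum is thus at most $2\beta_L+2$. ∎

### A.4 From a Network to One Convolution

Call $b$ an *$(S,\varepsilon)$-kernel* for $f$ on a weighted hypercube if $\sum_v|b_v|\le S$ and $|\hat b(z)-f(\lambda_z)|\le\varepsilon$ for every $z$.

**Lemma A.4.** *Let $|f|\le1$, $\varepsilon\le1$ and $0<\eta\le1/2$. Suppose a network of depth $L$ and width $d$ expresses $f$ with error $\varepsilon$ on $\mathcal Q_{N,\rho}$, in either rounding model. Then $f$ has an $(S,\varepsilon+3\eta)$-kernel there, with*
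$$S=\eta^{-2}(Cd\,2^pK^{10})^L,\qquad K=p+\log(nLd/\eta).$$

*Proof.* Fix a probability vector $\mu$ on the characters. Use the input
$$x=\sum_z\sqrt{\mu_z}\,g'_z\chi_z+\eta g,$$
where $g$ and $g'$ are independent standard Gaussian vectors. The coefficients $\langle x,\chi_z\rangle$ are independent, with variances $\mu_z+\eta^2/n$. Thus $\mathbb E\|x\|^2=1+\eta^2$, and each coordinate of $f(\Delta)x$ is a centered Gaussian of variance at most $2$.

In the worst-case model, run the network with random rounding at precision $p+\log(4K)$. The resulting errors are admissible for the worst-case model outside an event of probability at most $2nLd\,e^{-8K^2}\le\eta^4/4$. In the random model, run the network unchanged.

Let $\bar y$ be the output clipped to $[-1/\eta,1/\eta]$. Clipping is 1-Lipschitz, and the exceptional event contributes at most $\eta$ in root mean square. So $\bar y$ is within $\varepsilon\sqrt{1+\eta^2}+\eta$ of the clipped target. Since $(|a|-1/\eta)_+\le\eta a^2/4$, clipping moves the target by at most $\eta$ in root mean square. Hence
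$$\mathbb E\|\bar y-f(\Delta)x\|^2\le(\varepsilon+3\eta)^2.\tag{8}$$

Let $\Sigma$ be the covariance matrix of $x$, and put $B=\mathbb E[\bar yx^\top]\Sigma^{-1}$. Then $Bx$ is the orthogonal projection of $\bar y$ onto the linear functions of $x$. Therefore (8) also holds with $Bx$ in place of $\bar y$. Expanding in characters gives
$$\sum_z\mu_z\big(\langle B\chi_z,\chi_z\rangle-f(\lambda_z)\big)^2\le(\varepsilon+3\eta)^2.\tag{9}$$

We have $\mathbb E[g\mid x]=\eta\Sigma^{-1}x$, and $\bar y$ depends only on $x$ and on independent rounding errors. It follows that
$$B_{uv}=\eta^{-1}\,\mathbb E[\bar y_ug_v].\tag{10}$$
Condition on $g'$ and on all the $|g_v|$, and apply Lemma A.3 to $\eta\bar y_u$ and the signs of $g$. As $\mathbb E\max_v|g_v|=O(K)$, we obtain $\sum_v|B_{uv}|\le S$.

By (5) and (9), for every $\mu$ there is a $b$ with $\sum|b_v|\le S$ and
$$\sum_z\mu_z\big(\hat b(z)-f(\lambda_z)\big)^2\le(\varepsilon+3\eta)^2.$$
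The left side is convex in $b$ and linear in $\mu$, and both range over compact convex sets. By the minimax theorem, one $b$ works for all $\mu$. Point masses give the claim. ∎

### A.5 From Convolutions to Bandwidth

**Lemma A.5.** *Let $f$ be $(\Lambda,T)$-regular, $\varepsilon\le1$, $0<\eta\le1/2$, $S\ge1$ and $N=\lceil(\Lambda/\eta)^4\rceil$. If $f$ has an $(S,\varepsilon+3\eta)$-kernel on $\mathcal Q_{N,\rho}$ for every $\rho$, then*
$$\kappa\,\Omega_{\varepsilon+30\eta}(f)\le\log S+C\log(1/\eta).$$

*Proof.* Put $\delta=\eta/\Lambda$ and $\Omega=\frac2\pi\ln(3S/\eta)$. We first find, for every integer $j$, a function $G_j\in\mathcal B_\Omega$ such that
$$|G_j|\le4\text{ on }\mathbb R,\qquad|G_j-F|\le\varepsilon+25\eta\text{ on }[j-2,j+2].\tag{11}$$

Complementing all bits of $z$ sends $\lambda_z$ to $2-\lambda_z$. So multiplying a kernel by $(-1)^{v_0+\dots+v_N}$ gives a kernel for $f(2-\lambda)$, whose profile is $F(-t)$. We may therefore assume $j\le0$.

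Take the kernel $b$ for $\rho=\min(1,e^j/\delta)$. Put $q=q(t)=e^t/(\rho+e^t)$ and draw $z$ as in (6). Then
$$H(t):=\mathbb E\,\hat b(z)=\sum_vb_v\Big(\frac{\rho-e^t}{\rho+e^t}\Big)^{v_1+\dots+v_N}.$$
For $|\operatorname{Im}t|<\pi/2$ we have $\operatorname{Re}e^t>0$, so the fraction has modulus less than $1$. Thus $H$ is analytic and bounded by $S$ in this strip. On $\mathbb R$ it is an average of values of $\hat b$, so $|H|\le1+\varepsilon+3\eta$. By (T2), some $G_j\in\mathcal B_\Omega$ is within $\eta$ of $H$. In particular $|G_j|\le4$.

Now let $|t-j|\le2$. The odds $q/(1-q)=e^t/\rho$ lie in $[e^{-2}\delta,e^2]$, and they are at most $e^2\delta$ if $\rho<1$. In particular $q_*=\min(q,1-q)\ge\delta/9$. Write $\hat q=(z_1+\dots+z_N)/N$. By Chebyshev's inequality,
$$\Pr\big(|\hat q-q|>\delta q_*\big)\le\frac1{N\delta^2q_*}\le9\delta.$$

The logarithmic frequency of $\lambda_z$ is $\ln\frac{\rho\hat q}{1-\rho\hat q}$. Outside the event above, its numerator and denominator are within a factor $1\pm\delta$ of $\rho q$ and $1-\rho q$. It is then within $4\delta$ of
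$$\ln\frac{\rho q}{1-\rho q}=t+\ln\frac{1-q}{1-\rho q}.$$
The last term vanishes if $\rho=1$. Otherwise its absolute value is at most $-\ln(1-q)\le e^2\delta\le8\delta$. Therefore
$$|\mathbb Ef(\lambda_z)-F(t)|\le12\Lambda\delta+18\delta\le21\eta.$$
Adding the kernel error $\varepsilon+3\eta$ and the error $\eta$ from (T2) proves (11).

It remains to join the local approximations. Let $k$ be the probability density proportional to $(\sin t/t)^{2r}$. Its mass outside $[-1,1]$ is $O(\sqrt r\,(\sin1)^{2r})$. This is at most $\eta$ for some integer $r=O(\log(1/\eta))$.

The functions $\varphi_j(t)=\int_j^{j+1}k(t-s)\,ds$ are nonnegative, lie in $\mathcal B_{2r}$, and sum to $1$. Also $\sum_{j:|t-j|>2}\varphi_j(t)\le\eta$. By (T1), $G=\sum_j\varphi_jG_j$ lies in $\mathcal B_{\Omega+2r}$. By (11), $|G-F|\le\varepsilon+25\eta+5\eta$ everywhere. Since $\kappa\Omega=\log(3S/\eta)$, the lemma follows. ∎

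*Proof of Theorem 4.2.* Suppose depth $L$ suffices on all the hypercubes of Lemma A.5, taken with $\eta/30$ in place of $\eta$. If $L>\kappa\Omega_{\varepsilon+\eta}(f)$ there is nothing to prove. So by (T1) we may assume $L=O(\Lambda/\eta)$.

Apply Lemmas A.4 and A.5 with $\eta/30$. Since $\log n=N+1=O((\Lambda/\eta)^4)$, we have $\log K=O(\log(dp\Lambda/\eta))$. Hence
$$\kappa\,\Omega_{\varepsilon+\eta}(f)\le\log S+O(\log(1/\eta))\le L\big(p+C\log(dp\Lambda/\eta)\big).\qquad∎$$

### A.6 Analysis of the Cascade

*Proof of Property 5.1.* The first claim follows from $\psi\le1$.

In the unit disc, $(1-\zeta)/(1+\zeta)$ has positive real part. Hence $u=u_{\alpha,s}$ satisfies $|u|\le|1-\zeta^2|^\alpha e^{\pi|s|/2}$. Since $u'/u=-2(\alpha\zeta+is)/(1-\zeta^2)$,
$$|u'|\le2(\alpha+|s|)\,e^{\pi|s|/2}\,|1-\zeta^2|^{\alpha-1}.$$
The function $(1-\zeta^2)^{\alpha-1}$ lies in $H^1$, with norm
$$\frac2\pi\int_0^{\pi/2}(2\sin\vartheta)^{\alpha-1}d\vartheta\le\frac2\pi\int_0^{\pi/2}(4\vartheta/\pi)^{\alpha-1}d\vartheta\le\frac1\alpha.$$
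Now use (T3), $u(0)=1$ and $1+2\pi<8$. ∎

*Proof of Theorem 5.1.* **The exact response.** We have $U^ju_{(L-j)\alpha,s}=u_{1/R,\,jh+s}$. Without rounding, the cascade therefore has response
$$\tilde f=\operatorname{Re}\sum_{j<L}U^jg_j=\omega G+(1-\omega)\ell.$$
As $0\le\omega\le1$, we have $|\tilde f-f|\le\varepsilon-\eta+(1-\omega)|f-\ell|$. We bound the last term in two ranges.

- If $|t|\le\eta_0R$, then $\psi\ge e^{-|t|}$ gives $1-\omega\le|t|/R+t^2/(3R^2)\le2\eta_0$. Also $|f-\ell|\le2$.
- If $|t|>\eta_0R=T+\ln(1/\eta_0)$, then $f$ equals its value at the nearer endpoint. So $|f-\ell|\le2e^{-|t|}\le2\eta_0$.

Thus $|\tilde f-f|\le\varepsilon-\eta_0$ on $[0,2]$, including the endpoints by continuity.

**Sizes of the factors.** The window $\Psi$ is an average of functions $e^{ist}$ with $|s|\le2/R$, and $R\ge20$. Property 5.1 gives $\|\omega\|_W\le24e^{\pi/R}\le29$. Also $\|\ell\|_W\le1$, and the norm is submultiplicative. Put
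$$\Gamma=8(1+R\Omega)\,2^{\kappa\Omega/L},\qquad M=2R\Omega+1.$$
Since $h/\alpha=R\Omega$ and $e^{\pi h/2}=2^{\kappa\Omega/L}$, Property 5.1 gives
$$\|U\|_W\le\Gamma,\qquad\sum_j\|g_j\|_W\le M\Gamma,\qquad\sum_j\max_{[-1,1]}|g_j|\le M.\tag{12}$$
The operator $U(P)$ is a contraction, so the exact iterates satisfy $\|y^l\|\le M\|x\|$.

**Rounding.** Let $\sigma=2^{-p}\le1/2$. In the random model, read all error norms as root mean squares. In both models, $e^{\sigma(\xi-\xi')}-1$ has size at most $4\sigma$. For Gaussian errors this follows because its second moment is $e^{4\sigma^2}-2e^{\sigma^2}+1\le7\sigma^2$.

By (2), a head with map $A_\pm$ and values $V$ has error at most $4\sigma(A_\pm|V|)_u$ at node $u$. The maps $A_\pm$ are contractions. So (3) applies a real $g$ with error at most $4\sigma\|g\|_W\|V\|$. Separating real and imaginary parts gives $8\sigma\|g\|_W\|V\|$ for complex $g$ and $V$.

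Let $e_l$ be the norm of the error in $y^l$. By (4) and (12),
$$e_l\le(1+8\sigma\Gamma)e_{l-1}+16\sigma\Gamma M\|x\|,\qquad e_0=0.$$
Hence $e_L\le\eta_0\|x\|$ whenever $\sigma\Gamma ML\le\eta_0/32$. This condition reads
$$p\ge\frac{\kappa\Omega}L+\log\frac{256(1+R\Omega)ML}{\eta_0}.\tag{13}$$
Under (13), the total error is at most $\varepsilon\|x\|$.

**Choice of depth.** Put $p'=p-C_0\log(\Lambda T/\eta)$, and suppose $p'\ge1$. Take
$$L=1+\lfloor\kappa\Omega_{\varepsilon-\eta}(f)/p'\rfloor.$$
Then $\kappa\Omega/L\le p'+2\kappa$. By (T1), $\Omega$ and $L$ are $O(\Lambda/\eta)$. Also $R=O(T/\eta^2)$. So (13) holds for a large absolute constant $C_0$. The theorem follows with $C=C_0+1$. ∎

### A.7 Proofs of the Remaining Statements

*Proof of Theorem 4.3.* For the lower bound, repeat the proof of Lemma A.4 with $y=\Phi(x)$. The clipped output satisfies $\sum_v|\partial_v\bar y_u|\le S$ almost everywhere. Gaussian integration by parts in (10) gives $B_{uv}=\mathbb E\,\partial_v\bar y_u$, so $\sum_v|B_{uv}|\le S$. Thus $f$ has an $(S,\varepsilon+3\eta)$-kernel on every weighted hypercube. Apply Lemma A.5, with $\eta/30$ in place of $\eta$ throughout.

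For the upper bound, take $\Phi=\tilde f(\Delta)$ from the cascade with $L=1$. Its norm for the maximum norm is at most $\|\tilde f\|_W\le M\Gamma$, by (12). ∎

*Proof of Corollary 6.1.* The response is $(Q+1,2)$-regular. We show that $\Omega_\varepsilon(f)=Q+O_\varepsilon(1)$ for every fixed $\varepsilon\in(0,1/2)$. The corollary then follows from Theorems 4.2 and 5.1 with a small fixed $\eta$.

For the upper bound, approximate $(1-|t|)_+$ using (T1) and multiply by $\cos Qt$.

For the lower bound, choose a Fejér probability density $k\in\mathcal B_c$ with $\int k(t)(1-|t|)_+\,dt>2\varepsilon$. If $G\in\mathcal B_\Omega$ with $\Omega<Q-c$, then $\int kG\cos Qt\,dt=0$. By the Riemann–Lebesgue lemma,
$$\int kF\cos Qt\,dt\ \longrightarrow\ \frac12\int k(t)(1-|t|)_+\,dt>\varepsilon.$$
So $\sup|F-G|>\varepsilon$ for all large $Q$. ∎

*Proof of Corollary 6.2.* The response is $(Q,|t_0|+2)$-regular. Any $\varepsilon$-approximation is bounded by $1+\varepsilon$ and drops by at least $1-2\varepsilon$ across the transition. The Bernstein and Jackson inequalities in (T1) therefore give $\Omega_\varepsilon(f)=\Theta(Q)$. Theorems 4.2 and 5.1, with a small fixed $\eta$, give the depth.

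For polynomials, substitute $\lambda=1-\cos\vartheta$. Polynomials in $\lambda$ become cosine polynomials of the same degree. We have $d\vartheta/dt=\frac12\sqrt{\lambda(2-\lambda)}=\frac12\operatorname{sech}(t/2)$, which varies by a bounded factor across the transition. In the variable $\vartheta$, the transition thus has length $\Theta(\sqrt{\lambda_0(2-\lambda_0)}/Q)$ and slope of the reciprocal order. The trigonometric Bernstein and Jackson inequalities give the stated degree. ∎
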